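\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theor}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{defi}{Definition}
\newtheorem{rque}{Remark}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{R\'ev\'esz's stochastic approximation method\\ without any assumption on the design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
R\'ev\'esz's recursive regression estimator reaches the optimal rate only where the density of the regressor is large enough. Mokkadem, Pelletier and Slaoui (2009) showed that, after averaging, a smooth positive density suffices. We remove the assumption on the design altogether. We first prove that deterministic gains cannot do this: for smoothness $\beta$ in dimension $d$, their distribution-free quadratic risk is at best of order $n^{-2\beta/(4\beta+d)}$. We then construct a recursion of R\'ev\'esz's form whose gain is computed from the past regressors. It stores a fixed number of reals and needs no sequence of bandwidths or stepsizes. For every design, every point and every sample size, its maximal risk over the pointwise H\"older class is within a constant factor of the minimax risk among all estimators that know the design. This factor depends neither on $\beta$ nor on $d$. By means of a maximal inequality for arbitrary measures, we deduce that Stone's rate $n^{-2\beta/(2\beta+d)}$ holds at almost every point of every design; for $\beta>1$, this seems to be new even for nonrecursive estimators. We also obtain confidence intervals whose length is optimal up to a constant for each design. In the classical setting, the new estimator has the same asymptotic variance as the averaged one.
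\end{abstract}

\noindent{\bf Key words and phrases:}
Regression estimation; Stochastic approximation algorithm; Arbitrary design; Minimax risk; Maximal inequality.

\section{Introduction}

R\'ev\'esz (1973, 1977) observed that the value of a regression function at a given point can be computed by a Robbins-Monro algorithm. Each observation is then used once and discarded, so that neither the memory nor the cost of an update grows with the sample size. Let $(X,Y),(X_1,Y_1),(X_2,Y_2),\ldots$ be independent and identically distributed in $\bR^d\times\bR$, let $r(x)=\bE(Y|X=x)$, and let $\mu$ denote the law of $X$, which we call the design. R\'ev\'esz's algorithm is
\begin{equation}\label{revesz}
r_n(x)=r_{n-1}(x)+G_n(x-X_n)\left[Y_n-r_{n-1}(x)\right],
\end{equation}
where the gain $G_n(u)=\gamma_nh_n^{-d}K(u/h_n)$ is built from a stepsize $(\gamma_n)$, a bandwidth $(h_n)$ and a kernel $K$.

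The weakness of this algorithm is its sensitivity to the design. When $\mu$ has a density $f$, the mean gain is about $\gamma_nf(x)$, and the right stepsize depends on the unknown number $f(x)$. For $d=1$, $\gamma_n=1/n$ and twice differentiable $r$, Mokkadem, Pelletier and Slaoui (2009) prove that the error of $r_n(x)$ has the optimal order $n^{-2/5}$ if $f(x)>2/5$, and they argue that a condition of this kind is inherent in (\ref{revesz}). They then show that a weighted average $\bar r_n$ of the iterates reaches the same rate as soon as $f$ is smooth and $f(x)>0$. It is natural to ask how much of this last assumption is needed, and whether a recursive estimator can be optimal whatever the design.

The first question also arises for nonrecursive estimators. For smoothness $\beta$, the pointwise quadratic risk $n^{-2\beta/(2\beta+d)}$ of Stone (1980) is established under a density bounded away from zero. When $\beta\le1$, only the masses of the balls centred at $x$ matter, and general designs are well understood (see Krzy\.zak and Pawlak (1987), Kpotufe (2011), and, for recent work on local averages, Bettinger et al. (2025) and Schafgans and Zinde-Walsh (2026)). When $\beta>1$, the weights must reproduce polynomials, so that the shape of $\mu$ inside these balls matters too. Explicit pointwise rates have then been obtained under structural assumptions, such as a regularly varying density (Ga\"{\i}ffas (2005)) or a density on a manifold (Bickel and Li (2007)). The distribution-free theory of smooth regression concerns the integrated error (Kohler (2000), Gy\"orfi et al. (2002)). The online estimators of Gu and Lafferty (2012) and of Quan and Lin (2022) exploit higher smoothness, but are analysed under density assumptions.

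Our first aim is to measure the defect of (\ref{revesz}). We prove that no sequence of deterministic gains with values in $[0,1]$ has a distribution-free integrated risk of smaller order than $n^{-2\beta/(4\beta+d)}$, and that this order is attained when $\beta\le1$ (Theorem \ref{T:det}). The loss is thus a power of $n$.

Our second and main aim is to correct this defect. We keep the form of (\ref{revesz}), but let a companion algorithm compute the gain. The companion records the moments of the weights used so far, and tilts the next kernel so as to bring these moments back to zero. We call the result the balanced R\'ev\'esz estimator; for $d=1$ and $\beta=2$, it stores four numbers. We prove that, for every $\mu$, $x$ and $n$, it is minimax up to a constant factor, even against estimators that know $\mu$ and keep the whole sample (Theorem \ref{T:main}). Atoms, boundary points, zeros of the density and singular designs are all covered by this one statement.

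Our third aim is to evaluate this minimax risk. We prove that it is $O(n^{-2\beta/(2\beta+d)})$ at $\mu$-almost every point, for every $\mu$, with a constant that is locally $\mu$-integrable (Theorem \ref{T:ae}). Stone's density assumption is therefore needed only on a null set of points.

Several ingredients come from earlier work. Sacks and Ylvisaker (1978) found that, for any fixed design, the minimax linear weights over a pointwise H\"older class are soft-thresholded polynomials. Donoho and Liu (1991) and Donoho (1994) related minimax weights to least favourable functions and to the modulus of continuity; see also Roll et al. (2005) and Armstrong and Koles\'ar (2018). These weights solve a convex program that involves the whole sample. What is new in Theorem \ref{T:main} is that one pass and a fixed memory suffice. Its proof rests on an inequality in the style of Blackwell (1956), and on the fact that our kernel is at each step a multiple of a function of the class: if the algorithm learns slowly, its own kernel is an alternative that no estimator can detect. The proof of Theorem \ref{T:ae} combines Auerbach's maximal volume argument with a packing estimate of the kind used for porous sets (David and Semmes (1993)).

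Section \ref{S:results} contains the assumptions and the results. In Section \ref{S:outline}, the theorems are deduced from a series of lemmas, all of which are proved in Section \ref{S:lemmas}.

\section{Assumptions and main results}\label{S:results}

We write $\|\cdot\|$ for the Euclidean norm, $B(x,h)$ for the closed ball, and $|A|$ for the Lebesgue measure of a set $A$. Fix $\beta>0$, let $m$ be the largest integer strictly smaller than $\beta$, and set
\[
p=\binom{m+d}{d},\qquad
\phi(u)=\left(\frac{u^j}{j!}\right)_{j\in\mathbb N^d,\ 1\le j_1+\dots+j_d\le m}\in\bR^{p-1},\qquad
\rho=\frac{2\beta}{2\beta+d},\qquad \rho'=\frac{2\beta}{4\beta+d}.
\]

\begin{defi}
Let $x\in\bR^d$ and $L>0$. A Borel function $g$ belongs to $\Sigma_x(\beta,L)$ if $|g(x)|\le L$ and if there is $\theta\in\bR^{p-1}$ such that $\|\theta\|\le L$ and
\[
\left|g(x+u)-g(x)-\langle\theta,\phi(u)\rangle\right|\le L\|u\|^\beta\qquad\mbox{for }\|u\|\le1 .
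\]
\end{defi}

This is the pointwise H\"older class of Sacks and Ylvisaker (1978) and Fan (1993), with bounded Taylor coefficients. For $L$ large enough, it contains any given ball of the usual H\"older space of order $\beta$. Let $\sigma>0$. We shall refer to the following assumptions.

\begin{description}
\item[(A1)] $Y=r(X)+\eps$, with $\bE(\eps|X)=0$ and $\bE(\eps^2|X)\le\sigma^2$.
\item[(A2)] $r\in\Sigma_x(\beta,L)$.
\item[(A3)] $\bE(e^{t\eps}|X)\le e^{\sigma^2t^2/2}$ for all $t\in\bR$.
\end{description}
None of them restricts $\mu$.

\subsection{Behaviour of R\'ev\'esz's estimator with deterministic gains}

Let $G_n:\bR^d\to[0,1]$ be any Borel functions, and let $r_n$ be defined by (\ref{revesz}) with $r_0=0$. The kernel may thus change at each step, and no regularity is asked of the stepsize or of the bandwidth. Set
\[
\cE_n=\sup\ \bE\int\left[r_n(x)-r(x)\right]^2\mu(dx),
\]
where the supremum is over all designs on $[0,1]^d$ and all models satisfying (A1), and (A2) for every $x\in[0,1]^d$.

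\begin{theor}[Distribution-free convergence rate of $r_n$]\label{T:det} $ $
\begin{enumerate}
\item For every $\beta>0$ and every sequence $(G_n)$, we have $\limsup_{n\to\infty}n^{\rho'}\cE_n>0$.
\item If $\beta\le1$ and $G_n(u)=n^{-\rho'}\ind_{\{\|u\|\le n^{-1/(4\beta+d)}\}}$, then $\cE_n=O(n^{-\rho'})$.
\end{enumerate}
\end{theor}

For Lipschitz functions of one variable, the best rate of (\ref{revesz}) is therefore $n^{-2/5}$ in quadratic risk, whereas the minimax rate is $n^{-2/3}$.

\subsection{Behaviour of the balanced R\'ev\'esz estimator}

For $y\in\bR$ and $t\ge0$, set $[y]_t=\mathrm{sgn}(y)(|y|-t)_+$.

\begin{defi}\label{D:alg}
Fix $x\in\bR^d$ and $\kappa\in\,]0,1/2]$. Start from $\hat r_0(x)=0$, $S_0=\kappa^{-2}$, $W_0=0$ and $V_0=0\in\bR^{p-1}$. For $n\ge1$, define the polynomial and the kernel
\begin{align*}
P_n(u)&=1+\kappa^2W_{n-1}-\kappa^2\langle V_{n-1},\phi(u)\rangle,\\
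K_n(u)&=\left[P_n(u)\right]_{t_n(u)}\ind_{\{\|u\|\le1\}},\qquad\mbox{where }\ t_n(u)=\kappa\sqrt{S_{n-1}+W_{n-1}}\,\|u\|^\beta .
\end{align*}
With $U_n=X_n-x$ and $Z_n=K_n(U_n)$, set
\[
S_n=S_{n-1}+Z_n,\qquad V_n=V_{n-1}+Z_n\phi(U_n),\qquad W_n=(W_{n-1}-Z_n)_+ .
\]
The balanced R\'ev\'esz estimator is given by
\begin{equation}\label{balanced}
\hat r_n(x)=\hat r_{n-1}(x)+\frac{Z_n}{S_n}\left[Y_n-\hat r_{n-1}(x)\right].
\end{equation}
\end{defi}

The algorithm stores $p+2$ numbers and inverts no matrix. The weights $Z_n$ may be negative, but we shall see that $S_n\ge S_0$ for all $n$. When $\beta\le1$, $V_n$ is absent and $W_n=0$, so that $\hat r_n$ is a semirecursive kernel estimator with a random bandwidth.

For a given design $\mu$, set
\[
\cR_n(x,\mu)=\sup\ \bE\left[\hat r_n(x)-r(x)\right]^2,\qquad
\cR^*_n(x,\mu)=\inf_{T}\ \sup\ \bE\left[T-r(x)\right]^2 .
\]
Both suprema are over the functions $r$ and the noises satisfying (A1) and (A2). The infimum is over all measurable functions $T$ of $(X_k,Y_k)_{k\le n}$, which may depend on $\mu$. Finally, set
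\[
\overline\sigma=\max\{\sigma,L/\kappa\},\qquad\underline\sigma=\min\{\sigma,L/\kappa\},\qquad\tau=\overline\sigma/\underline\sigma .
\]

\begin{theor}[Optimality of $\hat r_n$ for every design]\label{T:main} $ $\\
For all $d\ge1$ and $\beta>0$, every probability measure $\mu$ on $\bR^d$, every $x\in\bR^d$ and every $n\ge1$,
\[
\cR_n(x,\mu)\le500\,\tau^2\,\cR^*_n(x,\mu).
\]
\end{theor}

The choice $\kappa=\min\{L/\sigma,1/2\}$ gives $\tau=\max\{1,2L/\sigma\}$. With $\kappa=1/2$, the algorithm requires nothing but $\beta$, and the factor still depends on $L/\sigma$ only. We have not tried to optimize the number $500$.

The same holds for confidence intervals. For $\alpha\in\,]0,1/4[$, let $I_n$ be the interval with centre $\hat r_n(x)$ and half-length $\overline\sigma\,(\sqrt{11}+2\sqrt{\ln(2/\alpha)})/\sqrt{S_n}$. Its length does not depend on the responses.

\begin{coro}\label{C:ci}
For every $\mu$, $x$ and $n$, Assumptions (A1)--(A3) imply $\bP[r(x)\in I_n]\ge1-\alpha$. Moreover, let $J_n$ be any random interval, based on $n$ observations, that has this property for one given design $\mu$. Then, for this design, $r=0$ and $\mathcal N(0,\sigma^2)$ noise, we have $\bE|I_n|\le C_\alpha\tau\,\bE|J_n|$, where $C_\alpha$ depends on $\alpha$ only.
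\end{coro}

We now turn to convergence rates. For any design, the limit
\[
f(x)=\lim_{h\to0}\frac{\mu(B(x,h))}{|B(x,h)|}
\]
exists in $]0,\infty]$ for $\mu$-almost every $x$. It is infinite almost everywhere with respect to the singular part of $\mu$ (see Mattila (1995), Chapter 2).

\begin{theor}[Pointwise quadratic convergence rate of $\hat r_n$]\label{T:ae} $ $\\
There is a constant $C$, depending only on $(d,\beta,L,\sigma,\kappa)$, such that the following holds for every probability measure $\mu$ on $\bR^d$.
\begin{enumerate}
\item There is a Borel function $\Theta:\bR^d\to[0,\infty]$ such that
\[
\cR_n(x,\mu)\le\Theta(x)\,n^{-\rho}\quad\mbox{for all $x$ and $n$},\qquad\mbox{and}\qquad
\int_Q\Theta\,d\mu\le C\mu(Q)^{1-\rho}
\]
for every cube $Q=j+[0,1[^d$, $j\in\mathbb Z^d$.
\item For $\mu$-almost every $x$, with the convention $\infty^{-\rho}=0$,
\[
C^{-1}f(x)^{-\rho}\le\liminf_{n\to\infty}n^\rho\,\cR_n^*(x,\mu)\le\limsup_{n\to\infty}n^\rho\,\cR_n(x,\mu)\le Cf(x)^{-\rho}.
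\]
\item For $\mu$-almost every $x$ at which the local dimension $s(x)=\lim_{h\to0}\ln\mu(B(x,h))/\ln h$ exists, we have $\cR_n(x,\mu)=n^{-2\beta/(2\beta+s(x))+o(1)}$.
\end{enumerate}
\end{theor}

If (A1) holds, and (A2) holds for all $x$, Part 1 gives
\[
\int\sup_{n\ge1}\left\{n^\rho\,\bE\left[\hat r_n(x)-r(x)\right]^2\right\}\mu(dx)\le C\sum_{j\in\mathbb Z^d}\mu\left(j+[0,1[^d\right)^{1-\rho}.
\]
By H\"older's inequality, the series converges when $\bE\|X\|^s<\infty$ for some $s>2\beta$; compare Kohler et al. (2009). This is the distribution-free integrated rate, but with the supremum over $n$ inside the integral. An ordinary integrated bound, summed along $n=2^k$, yields a pointwise statement only with a logarithmic loss, and outside a null set that depends on $r$.

\begin{theor}[Strong pointwise convergence rate of $\hat r_n$]\label{T:strong} $ $\\
For every $\mu$, there is a $\mu$-null set such that, for $x$ outside this set, (A1)--(A3) imply
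\[
\hat r_n(x)-r(x)=O\left(n^{-\beta/(2\beta+d)}\sqrt{\ln\ln n}\right)\quad a.s.
\]
\end{theor}

To compare $\hat r_n$ with the averaged estimator in the classical setting, we need one more assumption.

\begin{description}
\item[(A4)] $i)$ $d=1$, $\beta=2$, and $r$ is twice differentiable at $x$.\\
$ii)$ Near $x$, $\mu$ has a density $f$, which is continuous and positive at $x$.\\
$iii)$ $y\mapsto Var[Y|X=y]$ is continuous and positive at $x$, and $\bE(|\eps|^3|X)$ is bounded.
\end{description}

\begin{theor}[Weak pointwise convergence rate of $\hat r_n$]\label{T:clt} $ $\\
Let (A1) and (A4) hold, and set $c=3/(5\kappa^2f(x))$ and $h_n=(c/n)^{1/5}$. Then
\[
\sqrt{nh_n}\left(\hat r_n(x)-r(x)\right)\stackrel{\mathcal D}{\to}
\mathcal N\left(\frac{\sqrt c}{5}\,r''(x),\ \frac{12}{25}\,\frac{Var[Y|X=x]}{f(x)}\right).
\]
\end{theor}

Consider $\bar r_n$ with the Epanechnikov kernel, the same bandwidth, and the averaging weights $(h_n)$, which minimize its variance. Under the assumptions of Theorem 4 in Mokkadem et al. (2009), its limit law has the same variance, namely $4/5$ of that of Nadaraya-Watson's estimator, and has mean $\frac{\sqrt c}{5}[r''(x)+2r'(x)f'(x)/f(x)]$. The balanced estimator thus keeps the variance of the averaged one, and removes the part of the bias that is due to the design.

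\begin{rque}
The order $\beta$ is assumed known throughout. Moreover, Theorem \ref{T:main} concerns the pointwise class $\Sigma_x(\beta,L)$. The upper bounds of Theorems \ref{T:ae} and \ref{T:strong} apply a fortiori to the usual H\"older balls, but we do not claim optimality over these smaller classes at every point of every design.
\end{rque}

\section{Outlines of the proofs}\label{S:outline}

Unless otherwise stated, $C$ and $C'$ denote positive constants that depend only on $(d,\beta,L,\sigma,\kappa)$ and may change from line to line. We set $\cF_n=\sigma(X_1,\ldots,X_n)$ and $\eps_n=Y_n-r(X_n)$.

\subsection{Proof of Theorem \ref{T:det}}

An accurate algorithm must keep its gains small, because of the designs with atoms, and narrow, because of the uniform design. This limits its total gain.

\begin{lemma}\label{L:gain}
Set $\Gamma_n=\sum_{k=1}^n\int_{[-1/3,1/3]^d}G_k(u)du$. If $\cE_n=o(n^{-\rho'})$, then $\Gamma_n=o(n^{\rho'})$.
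\end{lemma}

Let $I=[1/3,2/3]^d$. Fix a smooth function $r$ that satisfies (A2) everywhere, vanishes at the origin, and equals a constant $b>0$ on $I$. Take $\eps=0$, and let $\mu$ have density $f_n=1/(2+2\Gamma_n)$ on $I$, the remaining mass being at the origin. The iterates are nonnegative, so that, for $x\in I$,
\[
\bE\,r_n(x)\le\sum_{k=1}^n\bE\left[G_k(x-X_k)Y_k\right]\le bf_n\Gamma_n\le b/2 .
\]
Hence $\cE_n\ge3^{-d}f_nb^2/4$. In view of Lemma \ref{L:gain}, this is incompatible with $\cE_n=o(n^{-\rho'})$, and Part 1 follows.

For Part 2, set $h_n=n^{-1/(4\beta+d)}$. The estimator $r_n(x)$ is a convex combination of $r_0(x)$ and of the $Y_k$ such that $\|X_k-x\|\le h_k$. The total weight of $r_0(x)$ and of the indices $k\le n/2$ is $\Pi_n=\prod_{n/2<k\le n}(1-G_k(x-X_k))$, and every other weight is at most $(n/2)^{-\rho'}$. Given $\cF_n$, the variance and the squared bias are therefore at most $C(\Pi_n+n^{-\rho'})$. Moreover,
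\[
\bE\,\Pi_n\le\exp\left(-\tfrac12n^{1-\rho'}\mu(B(x,h_n))\right)\le\frac{2}{n^{1-\rho'}\mu(B(x,h_n))}.
\]
Partitioning $[0,1]^d$ into cubes of diameter at most $h_n$ gives $\int\mu(B(x,h_n))^{-1}\mu(dx)\le Ch_n^{-d}$. Since $n^{1-\rho'}h_n^d=n^{\rho'}$, Part 2 follows.

\subsection{Proof of Theorem \ref{T:main} and Corollary \ref{C:ci}}

Set
\[
M_n=S_n+W_n,\qquad\Phi_n=\kappa^2\left(W_n^2+\|V_n\|^2\right),\qquad T_n=\sum_{k=1}^n|Z_k|\,t_k(U_k).
\]
By Definition \ref{D:alg}, $M_n=\max\{M_{n-1},S_n\}=\max_{k\le n}S_k$. The following lemma is deterministic.

\begin{lemma}[Energy inequality]\label{L:energy} $ $\\
For every sequence $(X_k)$ and every $n\ge1$, the following holds.
\begin{enumerate}
\item $\Phi_n-\Phi_{n-1}\le2Z_n-Z_n^2-2|Z_n|t_n(U_n)$, and consequently
\begin{equation}\label{energy}
2S_0+\Phi_n+\sum_{k=1}^nZ_k^2+2T_n\le2S_n .
\end{equation}
\item $S_0\le S_n\le M_n\le2S_n$ and $Z_n^2\le3S_{n-1}$.
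\item $K_n(0)\ge1$, and $K_n(\cdot-x)\in\Sigma_x\left(\beta,\kappa\sqrt{3S_{n-1}}\right)$.
\item Under (A2), $B_n=\sum_{k=1}^nZ_k[r(X_k)-r(x)]-S_0r(x)$ satisfies
\[
B_n^2\le\frac{11}{2}\,\overline\sigma^2\left(2S_n-\sum_{k=1}^nZ_k^2\right).
\]
\end{enumerate}
\end{lemma}

From (\ref{balanced}), we get $S_n\hat r_n(x)=S_{n-1}\hat r_{n-1}(x)+Z_nY_n$, whence
\begin{equation}\label{error}
\hat r_n(x)-r(x)=\frac{1}{S_n}\left(\sum_{k=1}^nZ_k\eps_k+B_n\right).
\end{equation}
The weights depend on the regressors only, so that Part 4 of Lemma \ref{L:energy} gives
\begin{equation}\label{cond}
\bE\left(\left[\hat r_n(x)-r(x)\right]^2\,\middle|\,\cF_n\right)\le\frac{\sigma^2\sum_{k=1}^nZ_k^2+B_n^2}{S_n^2}\le\frac{11\,\overline\sigma^2}{S_n}.
\end{equation}
We compare both $S_n$ and the minimax risk with the modulus of continuity
\[
\omega_n=\omega_n(x,\mu)=\sup\left\{|g(x)|\ :\ g\in\Sigma_x(\beta,L),\ n\int g^2d\mu\le\sigma^2\right\}.
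\]
Small constant functions are admissible, so that $0<\omega_n\le L$. The next lemma is the classical two-point bound (see Donoho (1994) and Low (1997)).

\begin{lemma}\label{L:two}
We have $\cR_n^*(x,\mu)\ge\omega_n^2/e$. In the setting of Corollary \ref{C:ci}, $\bE|J_n|\ge(1/2-2\alpha)\,\omega_n$.
\end{lemma}

\begin{lemma}[Growth of $S_n$ in mean]\label{L:growth} $ $\\
For every $\mu$, $x$ and $n$, we have $\bE(1/S_n)\le16.2\,\omega_n^2/\underline\sigma^2$.
\end{lemma}

Combining (\ref{cond}) with Lemmas \ref{L:two} and \ref{L:growth}, we obtain
\begin{equation}\label{sandwich}
\omega_n^2/e\le\cR_n^*(x,\mu)\le\cR_n(x,\mu)\le180\,\tau^2\omega_n^2 .
\end{equation}
Since $180e<500$, Theorem \ref{T:main} is proved.

Now assume (A3). Since $\sum_{k\le n}Z_k^2\le2S_n$, Chernoff's bound, applied given $\cF_n$, shows that $|\sum_{k\le n}Z_k\eps_k|\le2\sigma\sqrt{S_n\ln(2/\alpha)}$ with probability at least $1-\alpha$. As $|B_n|\le\overline\sigma\sqrt{11S_n}$, the level of $I_n$ follows from (\ref{error}). By Lemma \ref{L:growth}, $\bE S_n^{-1/2}\le\sqrt{16.2}\,\omega_n/\underline\sigma$, and Lemma \ref{L:two} completes the proof of Corollary \ref{C:ci}.

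\subsection{Proof of Theorem \ref{T:ae}}

A dyadic cube is a set $2^{-k}(j+[0,1[^d)$ with $k\ge0$ and $j\in\mathbb Z^d$. Let $Q_k(x)$ be the one of side $2^{-k}$ that contains $x$. We define the depth of a point $x$ of a dyadic cube $Q$ by
\[
D_Q(x)=\inf_P\ \mu\left\{y\in Q\ :\ p\,|P(y)|\ge|P(x)|\right\},
\]
where $P$ ranges over the polynomials of degree at most $m$. For each $P$, this measure is an upper semicontinuous function of $x\in Q$, by Fatou's lemma. Hence $D_Q$ is upper semicontinuous, and in particular Borel.

\begin{lemma}\label{L:modulus}
For every $h\in\,]0,1]$ and every dyadic cube $Q\ni x$ of diameter $\ell\le1$,
\[
\min\left\{Lh^\beta,\frac{\sigma}{\sqrt{n\mu(B(x,h))}}\right\}\le\omega_n\le2p\max\left\{L\ell^\beta,\frac{\sigma}{\sqrt{nD_Q(x)}}\right\}.
\]
\end{lemma}

The next two lemmas say that few points have a small depth, first at one scale, and then at all scales simultaneously.

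\begin{lemma}\label{L:depth}
For every dyadic cube $Q$ and every $t>0$, we have $\mu\{x\in Q:D_Q(x)<t\}\le4pt$.
\end{lemma}

\begin{lemma}[Maximal inequality]\label{L:max} $ $\\
There is $C_0$, depending only on $d$ and $m$, such that, for every $\mu$, every dyadic cube $Q^0$ and every $t>0$,
\[
\mu\left\{x\ :\ D_Q(x)<t|Q|\ \mbox{ for some dyadic cube $Q$ with }x\in Q\subset Q^0\right\}\le C_0\,t\,|Q^0| .
\]
\end{lemma}

Set
\[
\delta_k(x)=2^{kd}D_{Q_k(x)}(x),\qquad\delta(x)=\inf_{k\ge0}\delta_k(x),\qquad\delta_\infty(x)=\liminf_{k\to\infty}\delta_k(x).
\]
Given $t>0$, let $k\in\mathbb Z$ be defined by $2^k\le(nt)^{1/(2\beta+d)}<2^{k+1}$. If $\sqrt d\,2^{-k}\le1$ and $\delta_k(x)\ge t$, then (\ref{sandwich}) and Lemma \ref{L:modulus} give
\begin{equation}\label{nt}
\cR_n(x,\mu)\le C(nt)^{-\rho}.
\end{equation}
If $\sqrt d\,2^{-k}>1$, then $nt\le C$, and (\ref{nt}) holds because $\omega_n\le L$.

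\paragraph{Proof of Part 1.}
By (\ref{nt}), we may take $\Theta=C\delta^{-\rho}$. For a dyadic cube $Q$ of side one, Lemma \ref{L:max} and the inequality $\rho<1$ give
\[
\int_Q\delta^{-\rho}d\mu\le\int_0^\infty\min\left\{\mu(Q),C_0y^{-1/\rho}\right\}dy=\frac{C_0^\rho}{1-\rho}\,\mu(Q)^{1-\rho}.
\]

\paragraph{Proof of Part 2.}
Set $E_t=\{\delta_\infty<t\}$. Every open set $O$ is a countable disjoint union of dyadic cubes, so that Lemma \ref{L:max} gives $\mu(E_t\cap O)\le C_0t|O|$. By outer regularity of the Lebesgue measure, this extends to all Borel sets. For $\mu$-almost every $x\in E_t$, Besicovitch's density theorem ensures that $\mu(E_t\cap B(x,h))/\mu(B(x,h))\to1$ as $h\to0$, and thus $f(x)\le C_0t$. Letting $t$ range over the positive rationals, we get
\begin{equation}\label{deltainf}
\delta_\infty(x)\ge f(x)/C_0>0\qquad\mbox{for $\mu$-almost every }x .
\end{equation}
For $0<t<\delta_\infty(x)$, (\ref{nt}) holds for all large $n$, which gives the upper bound. The lower bound is trivial if $f(x)=\infty$. Otherwise, it follows from (\ref{sandwich}) and Lemma \ref{L:modulus} with $h=(nf(x))^{-1/(2\beta+d)}$.

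\paragraph{Proof of Part 3.}
Let $Q^+$ be the union of $Q$ and of its $3^d-1$ neighbours of the same size. Summing Lemma \ref{L:depth} over the cubes of side $2^{-k}$, we obtain
\[
\mu\left\{x:D_{Q_k(x)}(x)<k^{-2}\mu(Q_k(x)^+)\right\}\le4p\,3^dk^{-2}.
\]
By the Borel-Cantelli lemma, for $\mu$-almost every $x$, we have $D_{Q_k(x)}(x)\ge k^{-2}\mu(B(x,2^{-k}))$ for all large $k$. It remains to apply (\ref{sandwich}) and both sides of Lemma \ref{L:modulus}, with $h$ and $2^{-k}$ of order $n^{-1/(2\beta+s(x))}$.

\subsection{Proof of Theorems \ref{T:strong} and \ref{T:clt}}

\begin{lemma}[Almost sure growth of $S_n$]\label{L:as} $ $\\
If $\delta_\infty(x)>0$, then $\liminf_{n\to\infty}n^{-\rho}S_n>0$ a.s.
\end{lemma}

Assume (A3), and condition on the whole sequence $(X_k)$. Doob's inequality for the exponential supermartingale shows that, for $j\ge2$, the event
\[
\left\{\Big|\sum_{k=1}^nZ_k\eps_k\Big|>2\sigma\sqrt{2^j\ln j}\ \mbox{ for some $n$ such that }\sum_{k=1}^nZ_k^2\le2^j\right\}
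\]
has probability at most $2j^{-2}$. Let $x$ satisfy (\ref{deltainf}), so that $S_n\to\infty$ a.s. Since $\sum_{k\le n}Z_k^2\le2S_n$ and $|B_n|\le\overline\sigma\sqrt{11S_n}$, the Borel-Cantelli lemma and (\ref{error}) give $\hat r_n(x)-r(x)=O(\sqrt{S_n^{-1}\ln\ln S_n})$ a.s. Theorem \ref{T:strong} then follows from Lemma \ref{L:as}.

\begin{lemma}[Behaviour of the weights under a density]\label{L:regular} $ $\\
Under (A4), with probability one, $(Z_n)$ is bounded and eventually nonnegative, $U_n\ind_{\{Z_n\ne0\}}\to0$, and
\[
V_n=o\left(S_n^{1/4}\right),\qquad S_n\sim\frac53f(x)nh_n,\qquad\sum_{k=1}^nZ_k^2\sim\frac45S_n,\qquad\sum_{k=1}^nZ_kU_k^2\sim\frac{2\sqrt{S_n}}{5\kappa}.
\]
\end{lemma}

By Taylor's formula and Lemma \ref{L:regular},
\[
B_n=r'(x)V_n+\left(\frac{r''(x)}{2}+o(1)\right)\sum_{k=1}^nZ_kU_k^2+O(1)=\left(\frac{r''(x)}{5\kappa}+o(1)\right)\sqrt{S_n}\quad a.s.
\]
Moreover, $\sum_{k\le n}|Z_k|^3=O(S_n)$ a.s., so that Lyapounov's theorem applies to $\sum_{k\le n}Z_k\eps_k$ given $(X_k)$. In view of (\ref{error}), we obtain, conditionally and hence unconditionally,
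\[
\sqrt{S_n}\left(\hat r_n(x)-r(x)\right)\stackrel{\mathcal D}{\to}\mathcal N\left(\frac{r''(x)}{5\kappa},\ \frac45\,Var[Y|X=x]\right).
\]
Since $nh_n/S_n\to3/(5f(x))=\kappa^2c$ a.s., Theorem \ref{T:clt} follows.

\section{Proof of Lemmas}\label{S:lemmas}

\subsection{Proof of Lemma \ref{L:gain}}

Set $e_N=\max\{1/N,\ \sup_{n\ge N}\cE_n\}$, so that $e_N=o(N^{-\rho'})$.

\paragraph{The gains are small.}
Write $u\in[-1,1]^d$ as $x-z$, with $x,z\in[0,1]^d$. Let $\mu$ give mass $1/2$ to each of these points, let $r=0$, and let the noise be $\mathcal N(0,\sigma^2)$. Then $v_n=\bE\,r_n(x)^2\le2e_N$ for $n\ge N$. With $G=G_n(x-X_n)$,
\[
v_n=v_{n-1}\bE(1-G)^2+\sigma^2\bE G^2\ge v_{n-1}+\frac{\sigma^2}{2}\,\bE G^2-\frac{2v_{n-1}^2}{\sigma^2}.
\]
Since $\bE G^2\ge G_n(u)^2/2$, we get $\sum_{N<n\le2N}G_n(u)^2\le C(e_N+Ne_N^2)\le C'Ne_N^2$. By the Cauchy-Schwarz inequality,
\begin{equation}\label{small}
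\sum_{N<n\le2N}G_n(u)\le CNe_N\qquad\mbox{for all }u\in[-1,1]^d .
\end{equation}

\paragraph{The gains are narrow.}
Now let $\mu$ be uniform on $[0,1]^d$ and $\eps=0$. For $h\in\,]0,1]$, consider the random function
\[
r(z)=c_0h^\beta\cos\left(h^{-1}\langle\xi,z\rangle+\vartheta\right),
\]
where $\vartheta$ is uniform on $[0,2\pi]$, the coordinates of $\xi$ have density $(1-|t|)_+$, and all these variables are independent of each other and of the regressors. The derivatives of $r$ up to order $m$ are bounded by $Cc_0$. Its Taylor remainder is at most
\[
Cc_0h^\beta\min\left\{(\|u\|/h)^m,(\|u\|/h)^{m+1}\right\}\le Cc_0\|u\|^\beta .
\]
We can thus fix $c_0>0$, independently of $h$, such that (A2) holds everywhere. We have $\bE[r(x)r(z)]=v\,\chi((x-z)/h)$, where $v=c_0^2h^{2\beta}/2$, and where $\chi(u)=\prod_i[2\sin(u_i/2)/u_i]^2$ is integrable with values in $[0,1]$.

Set $b_n(x)=\bE[r_n(x)r(x)]/v$. Then $b_0=0$, and (\ref{revesz}) gives
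\[
b_n(x)=b_{n-1}(x)\left(1-\int_{[0,1]^d}G_n(x-z)dz\right)+\int_{[0,1]^d}G_n(x-z)\,\chi\left(\frac{x-z}{h}\right)dz .
\]
In particular $0\le b_n\le1$. Let $\bar b_n$ be the mean of $b_n$ over $I=[1/3,2/3]^d$. For $x\in I$, the first integral is at least $\Gamma_n-\Gamma_{n-1}$, so that
\[
(\Gamma_n-\Gamma_{n-1})\,\bar b_{n-1}\le\bar b_{n-1}-\bar b_n+\int_{[-1,1]^d}G_n(u)\chi(u/h)du .
\]
For $n\ge N$, the Cauchy-Schwarz inequality gives $1-\bar b_n\le(3^de_N/v)^{1/2}$. For $N$ large, we can choose $h\le1$ such that $v=4\cdot3^de_N$, and then $\bar b_n\ge1/2$ for all $n\ge N$. Summing over $N<n\le2N$ and using (\ref{small}), we obtain
\[
\Gamma_{2N}-\Gamma_N\le2+CNe_Nh^d\le2+C'Ne_N^{1+d/(2\beta)}=o(N^{\rho'}),
\]
because $1-\rho'(1+d/(2\beta))=\rho'$. Summing over the powers of two proves the lemma.

\subsection{Proof of Lemma \ref{L:energy}}

For $\|u\|\le1$, we have $1+\|\phi(u)\|^2\le\sum_{j\in\mathbb N^d}u^{2j}/j!\le e$, and thus
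\begin{equation}\label{phi}
\kappa^2\left(1+\|\phi(u)\|^2\right)\le1 .
\end{equation}

\paragraph{Part 1.}
Since $W_n^2\le(W_{n-1}-Z_n)^2$, and since $Z_n=0$ when $\|U_n\|>1$, we have
\begin{align*}
\Phi_n-\Phi_{n-1}&\le-2\kappa^2Z_n\left(W_{n-1}-\langle V_{n-1},\phi(U_n)\rangle\right)+\kappa^2Z_n^2\left(1+\|\phi(U_n)\|^2\right)\\
&\le-2Z_n\left(P_n(U_n)-1\right)+Z_n^2 .
\end{align*}
The definition of $[y]_t$ gives $Z_nP_n(U_n)=Z_n^2+|Z_n|t_n(U_n)$. This proves the first inequality, and (\ref{energy}) follows by summation.

\paragraph{Part 2.}
By (\ref{energy}), $S_n\ge S_0\ge4$ and $\Phi_n\le2(S_n-S_0)$. Hence $W_n^2\le2S_0(S_n-S_0)\le S_n^2$, so that $M_n\le2S_n$. By (\ref{phi}) and two applications of the Cauchy-Schwarz inequality,
\[
|Z_n|\le1+\sqrt{\Phi_{n-1}}\le1+\sqrt{2(S_{n-1}-S_0)}\le\sqrt{3S_{n-1}} .
\]
In particular, $S_n\le2S_{n-1}$.

\paragraph{Part 3.}
We have
\[
1\le K_n(0)=1+\kappa^2W_{n-1}\le\kappa\left(\sqrt{S_0}+\sqrt{2(S_{n-1}-S_0)}\right)\le\kappa\sqrt{3S_{n-1}} .
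\]
The vector $\theta=-\kappa^2V_{n-1}$ satisfies $\|\theta\|\le\kappa\sqrt{2S_{n-1}}$. Finally, for $\|u\|\le1$,
\[
|K_n(u)-K_n(0)-\langle\theta,\phi(u)\rangle|=|K_n(u)-P_n(u)|\le t_n(u)\le\kappa\sqrt{2S_{n-1}}\,\|u\|^\beta .
\]

\paragraph{Part 4.}
We have $T_k\le S_k\le2S_{k-1}\le2M_{k-1}$. With the convention $0/0=0$, it follows that
\[
\kappa\sum_{k=1}^n|Z_k|\,\|U_k\|^\beta=\sum_{k=1}^n\frac{T_k-T_{k-1}}{\sqrt{M_{k-1}}}\le\sqrt2\sum_{k=1}^n\frac{T_k-T_{k-1}}{\sqrt{T_k}}\le2\sqrt{2T_n}.
\]
By (A2), and since $\kappa S_0=\sqrt{S_0}$,
\[
|B_n|\le L\left(S_0+\|V_n\|+\sum_{k=1}^n|Z_k|\,\|U_k\|^\beta\right)\le\overline\sigma\left(\sqrt{S_0}+\sqrt{\Phi_n}+2\sqrt{2T_n}\right).
\]
The square of the last bracket is at most $(\frac12+1+4)(2S_0+\Phi_n+2T_n)$, and (\ref{energy}) concludes the proof.

\subsection{Proof of Lemma \ref{L:two}}

Let $g\in\Sigma_x(\beta,L)$ satisfy $n\int g^2d\mu\le\sigma^2$. Let $q_+$ and $q_-$ be the densities of the sample, with respect to $(\mu\otimes dy)^{\otimes n}$, when $r=g$ and $r=-g$ and the noise is $\mathcal N(0,\sigma^2)$. By Jensen's inequality,
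\[
\int\sqrt{q_+q_-}=\left(\int e^{-g^2/(2\sigma^2)}d\mu\right)^n\ge e^{-1/2}.
\]
For any estimator $T$, minimizing the integrand and applying the Cauchy-Schwarz inequality give
\[
\frac12\int\left[(T-g(x))^2q_++(T+g(x))^2q_-\right]\ge g(x)^2\int\frac{2q_+q_-}{q_++q_-}\ge g(x)^2\left(\int\sqrt{q_+q_-}\right)^2\ge\frac{g(x)^2}{e}.
\]
Next, the Kullback divergence between the laws of the sample under $r=0$ and $r=g$ is at most $1/2$. By Pinsker's inequality, so is their total variation distance. Under $r=0$, the interval $J_n$ thus contains both $0$ and $g(x)$ with probability at least $1/2-2\alpha$. Both claims follow by taking the supremum over $g$.

\subsection{Proof of Lemma \ref{L:growth}}

We begin with a bound that will be used twice. Fix $n$ and $t>0$, and set $A_k=\{M_{k-1}\le2t\}\in\cF_{k-1}$. Let $(\xi_k)_{k\le n}$ be nonnegative and adapted, and let $b,q>0$. Assume that $\xi_k\le1$ and $\bE(\xi_k|\cF_{k-1})\ge q$ on $A_k$, and that $\sum_{k\le n}\xi_k\le b$ on $\{S_n\le t\}$. Then
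\begin{equation}\label{tail}
\bP(S_n\le t)\le\exp\left(b-nq/2\right).
\end{equation}
Indeed, $e^{-y}\le1-y/2$ on $[0,1]$, so that $\bE(e^{-\xi_k}|\cF_{k-1})\le e^{-q/2}$ on $A_k$. The events $A_k$ decrease, and thus, by induction, $\bE[\ind_{A_n}\exp(-\sum_{k\le n}\xi_k)]\le e^{-nq/2}$. Since $M_n\le2S_n$, the event $\{S_n\le t\}$ is contained in $A_n$, and (\ref{tail}) follows.

Now set $t^*=\underline\sigma^2/\omega_n^2$, and let $t<t^*/6$. On $A_k$, we have
\[
\omega_n\,\kappa\sqrt{3S_{k-1}}\le\omega_n\,\kappa\sqrt{6t}<\kappa\,\underline\sigma\le L .
\]
By Part 3 of Lemma \ref{L:energy}, for every $\lambda>\omega_n$ close enough to $\omega_n$, the function $g=\lambda K_k(\cdot-x)$ belongs to $\Sigma_x(\beta,L)$ and satisfies $g(x)>\omega_n$. The definition of $\omega_n$ then forces $n\int g^2d\mu>\sigma^2$. Letting $\lambda$ decrease to $\omega_n$, we obtain, on $A_k$,
\[
\bE(Z_k^2|\cF_{k-1})=\int K_k(y-x)^2\mu(dy)\ge\frac{\sigma^2}{n\omega_n^2}\ge\frac{t^*}{n}.
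\]
By Lemma \ref{L:energy}, $Z_k^2\le6t$ on $A_k$, and $\sum_{k\le n}Z_k^2\le2t$ on $\{S_n\le t\}$. We can thus apply (\ref{tail}) with $\xi_k=Z_k^2/(6t)$, $b=1/3$ and $q=t^*/(6tn)$. This gives $\bP(t^*/S_n\ge y)\le e^{1/3-y/12}$ for all $y>6$, whence
\[
\bE(t^*/S_n)\le6+12e^{-1/6}<16.2 .
\]

\subsection{Proof of Lemma \ref{L:modulus}}

Let $\lambda$ be the minimum on the left-hand side. The function $\lambda\ind_{B(x,h)}$ belongs to $\Sigma_x(\beta,L)$, with $\theta=0$, and is admissible in the definition of $\omega_n$. This proves the lower bound.

Conversely, let $g$ be admissible, with $|g(x)|>2pL\ell^\beta$, and set $P(y)=g(x)+\langle\theta,\phi(y-x)\rangle$. If $y\in Q$ and $p|P(y)|\ge|P(x)|$, then $|g(y)|\ge|g(x)|/p-L\ell^\beta\ge|g(x)|/(2p)$. Hence
\[
\sigma^2\ge n\int g^2d\mu\ge\frac{n\,g(x)^2D_Q(x)}{4p^2},
\]
which proves the upper bound.

\subsection{Proof of Lemma \ref{L:depth}}

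Given points $y_1,\ldots,y_{2p}$, call the index $i$ extreme if some polynomial $P$ of degree at most $m$ satisfies $|P(y_i)|>p\max_{j\ne i}|P(y_j)|$. We claim that at most $p$ indices are extreme. The vectors $(1,\phi(y_i))\in\bR^p$ span a space of some dimension $q\le p$. Select $q$ of them whose determinant, in a basis of this space, has maximal absolute value. By Cramer's rule, each of the other vectors is a linear combination of the selected ones with coefficients in $[-1,1]$. Since $P(y)$ is a linear function of $(1,\phi(y))$, an index that was not selected cannot be extreme.

Let $E=\{x\in Q:D_Q(x)<t\}$, assume that $\mu(E)>0$, and draw $y_1,\ldots,y_{2p}$ independently from $\mu(\cdot|E)$. By symmetry, the index $1$ is extreme with probability at most $1/2$. On the other hand, given $y_1$, there is a polynomial $P$ such that the set $\{y\in Q:p|P(y)|\ge|P(y_1)|\}$ has $\mu$-measure less than $t$. If none of the other points falls in this set, the index $1$ is extreme. Therefore $1/2\le(2p-1)t/\mu(E)$, and the lemma follows.

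\subsection{Proof of Lemma \ref{L:max}}

There is an integer $s\ge1$, depending only on $d$ and $m$, with the following property. For every dyadic cube $Q$ and every polynomial $P$ of degree at most $m$, there is a dyadic cube $R\subset Q$, with $|R|=2^{-sd}|Q|$, on which $p|P|\ge\sup_Q|P|$. This is obvious if $m=0$. If $m\ge1$, then $p\ge2$. After rescaling $Q$ to the unit cube, the equivalence of norms on the space of polynomials gives $\sup_Q\|\nabla P\|\le C(d,m)\sup_Q|P|$. It then suffices to take $s$ large, and $R$ such that its closure contains a point at which $|P|$ equals $\sup_Q|P|$. Consequently, for all $x\in Q$,
\begin{equation}\label{hole}
D_Q(x)\ge\min\left\{\mu(R)\ :\ R\subset Q\mbox{ dyadic},\ |R|=2^{-sd}|Q|\right\}.
\end{equation}

Call a dyadic cube $R\subset Q^0$ light if $\mu(R)<2^{sd}t|R|$, and let $\mathcal L$ be the family of the maximal light cubes. These cubes are disjoint, so that
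\[
\sum_{R\in\mathcal L}|R|\le|Q^0|\qquad\mbox{and}\qquad\sum_{R\in\mathcal L}\mu(R)\le2^{sd}t|Q^0| .
\]
Set $E_Q=\{x\in Q:D_Q(x)<t|Q|\}$. Let $\mathcal B$ be the family of the dyadic cubes $Q\subset Q^0$ such that $E_Q\ne\emptyset$ and $Q$ is contained in no cube of $\mathcal L$. By (\ref{hole}), each $Q\in\mathcal B$ contains a light cube $R$ with $|R|=2^{-sd}|Q|$. Let $R'\in\mathcal L$ contain $R$. The cubes $R'$ and $Q$ are nested, and $Q\not\subset R'$, so that $R\subset R'\subsetneq Q$. Thus $Q$ is one of the first $s$ dyadic ancestors of a cube of $\mathcal L$, and
\[
\sum_{Q\in\mathcal B}|Q|\le s2^{sd}\sum_{R'\in\mathcal L}|R'|\le s2^{sd}|Q^0| .
\]
The set in the statement of the lemma is covered by the cubes of $\mathcal L$ and the sets $E_Q$, $Q\in\mathcal B$. By Lemma \ref{L:depth}, $\mu(E_Q)\le4pt|Q|$. The result follows with $C_0=2^{sd}(1+4ps)$.

\subsection{Proof of Lemma \ref{L:as}}

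Fix $\delta'\in\,]0,\delta_\infty(x)[$. For $t>0$, let $Q$ be the largest dyadic cube containing $x$ whose diameter $\ell$ satisfies $\kappa\sqrt{2t}\,\ell^\beta\le1/(2p)$. For $t$ large, we have $\ell\le1$ and $D_Q(x)\ge\delta'|Q|\ge C'\delta't^{-d/(2\beta)}$.

Recall that $P_k(0)\ge1$. On $\{M_{k-1}\le2t\}$, every $y\in Q$ such that $p|P_k(y-x)|\ge P_k(0)$ therefore satisfies $|K_k(y-x)|\ge1/(2p)$. Moreover, $\sum_{k\le n}Z_k^2\le2t$ on $\{S_n\le t\}$. Hence (\ref{tail}) applies with $\xi_k=\ind_{\{|Z_k|\ge1/(2p)\}}$, $q=D_Q(x)$ and $b=8p^2t$. Taking $t=\eta n^\rho$, and noting that $1-\rho d/(2\beta)=\rho$, we get, for $n$ large,
\[
\bP(S_n\le\eta n^\rho)\le\exp\left[\left(8p^2\eta-\tfrac12C'\delta'\eta^{-d/(2\beta)}\right)n^\rho\right].
\]
For $\eta$ small enough, this bound is summable, and the Borel-Cantelli lemma concludes the proof.

\subsection{Proof of Lemma \ref{L:regular}}

Set
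\[
H_n=(\kappa^2M_{n-1})^{-1/4},\qquad\zeta_n=U_n/H_n,\qquad w_n=\kappa^2W_{n-1},\qquad a_n=-\kappa^2H_nV_{n-1},
\]
and $\psi_{w,a}(z)=[1+w+az]_{z^2}$. Then $t_n(U_n)=\zeta_n^2$ and $Z_n=\psi_{w_n,a_n}(\zeta_n)\ind_{\{|U_n|\le1\}}$. The sequence $(H_n)$ is nonincreasing and bounded by $1$. By (\ref{hole}) and (A4), $\delta_\infty(x)>0$, so that Lemma \ref{L:as} gives $H_n=O(n^{-1/5})$ a.s.

\paragraph{A drift argument.}
We use the following variant of an argument of Hajek (1982). Let $(\Psi_n)$ be adapted, let $\Delta_n=\Psi_n-\Psi_{n-1}$, let $\lambda,b>0$, and let $A_n\in\cF_{n-1}$ be events on which $\bE(e^{\lambda\Delta_n}|\cF_{n-1})\le1$. Consider the event on which $(\Delta_n)$ is bounded above and, for all large $n$, the inequality $H_n^2\Psi_{n-1}\ge b$ implies $A_n$. Almost surely on this event,
\begin{equation}\label{drift}
\limsup_{n\to\infty}H_n^2\Psi_{n-1}\le b .
\end{equation}
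Indeed, by Markov's inequality, each of the sums $\sum_{k<i\le n}\Delta_i\ind_{A_i}$, $0\le k<n$, exceeds $3\lambda^{-1}\ln n$ with probability at most $n^{-3}$. Almost surely, for $n$ large, none of them does. Let the implication hold from $n_1$ on, and let $k$ be the last index in $[n_1,n]$ such that $H_k^2\Psi_{k-1}<b$, with $k=n_1$ if there is none. Then $\Psi_k\le bH_n^{-2}+O(1)$, and $A_i$ holds for $k<i\le n$. Thus $\Psi_n\le bH_n^{-2}+O(\ln n)$, which gives (\ref{drift}).

\paragraph{The sequences $(a_n)$ and $(w_n)$ are bounded.}
Take $\Psi_n=\Phi_n$. By Lemma \ref{L:energy}, $\Delta_n\le2Z_n-Z_n^2-2|Z_n|\zeta_n^2$. Hence $\Delta_n\le1$ always, $\Delta_n\le0$ if $|\zeta_n|\ge1$, and $\Delta_n\le-3$ if $Z_n\ge3$. Let
\[
A_n=\left\{\max\{w_n,|a_n|\}\ge100,\ H_n\le h_0\right\},
\]
with $h_0\le1/9$. On $A_n$, we have $Z_n\ge3$ as soon as $1\le|\zeta_n|\le9$ and $a_n\zeta_n\ge0$. By continuity of $f$ at $x$, we get on $A_n$, uniformly as $h_0\to0$,
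\[
\bE(e^{\Delta_n}|\cF_{n-1})-1\le H_nf(x)\left[2(e-1)-8(1-e^{-3})+o(1)\right].
\]
This is negative for $h_0$ small. Since $\kappa^2H_n^2\Phi_{n-1}=H_n^2w_n^2+a_n^2$, we can apply (\ref{drift}) with $b=2\cdot10^4\kappa^{-2}$. Thus $(a_n)$ is bounded a.s.

If $Z_n\ge0$, then $w_{n+1}\le w_n$. If $Z_n<0$, then
\begin{equation}\label{neg}
0<|Z_n|=-1-w_n-a_n\zeta_n-\zeta_n^2\le a_n^2/4-1-w_n ,
\end{equation}
and $w_{n+1}\le w_n+|Z_n|\le a_n^2/4$. Hence $(w_n)$ is bounded a.s. as well.

\paragraph{The sequence $(a_n)$ goes to zero.}
Take $\Psi_n=\kappa^2V_n^2$, so that
\[
\kappa^2H_n^2\Psi_{n-1}=a_n^2\qquad\mbox{and}\qquad\Delta_n=-2a_n\zeta_nZ_n+\kappa^2H_n^2\zeta_n^2Z_n^2 .
\]
Fix $0<\eta<N$, and let $A_n=\{\eta\le|a_n|\le N,\ w_n\le N,\ H_n\le h_0\}$. For $0\le w\le N$ and $|a|\le N$, the functions $\psi_{w,a}$ are uniformly bounded and vanish outside $[-N-1,N+1]$. Since $y\mapsto[y]_t$ is nondecreasing, we have $az[\psi_{w,a}(z)-\psi_{w,a}(-z)]\ge0$, and this quantity equals $2a^2z^2$ near $z=0$. Hence $\int az\,\psi_{w,a}(z)dz>0$ for $a\ne0$. By continuity, this integral is bounded away from zero for $0\le w\le N$ and $\eta\le|a|\le N$.

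For $h_0$ small, there are therefore $c_1,c_2>0$ such that, on $A_n$,
\[
\bE(\Delta_n|\cF_{n-1})\le-c_1H_n,\qquad\bE(\Delta_n^2|\cF_{n-1})\le c_2H_n,\qquad|\Delta_n|\le c_2 .
\]
It follows that $\bE(e^{\lambda\Delta_n}|\cF_{n-1})\le1$ on $A_n$ for $\lambda$ small. On the event where $(a_n)$ and $(w_n)$ are bounded by $N$, the increments $\Delta_n$ are bounded, and (\ref{drift}) with $b=\eta^2\kappa^{-2}$ gives $\limsup|a_n|\le\eta$ a.s. Since $\eta$ and $N$ are arbitrary, $a_n\to0$ a.s., that is, $V_n=o(S_n^{1/4})$.

By (\ref{neg}), $Z_n\ge0$ for $n$ large. Since $S_n\to\infty$, it follows that $W_n=0$ for $n$ large. Thus, eventually, $Z_n=(1+a_n\zeta_n-\zeta_n^2)_+$. In particular, $(Z_n)$ is bounded, and, for $n$ large, $Z_n\ne0$ implies $|U_n|\le2H_n$.

\paragraph{The equivalents.}
Recall that, for nonnegative, uniformly bounded, adapted variables $\xi_k$, the series $\sum\xi_k$ and $\sum\bE(\xi_k|\cF_{k-1})$ a.s. either both converge, or both diverge with equivalent partial sums (Freedman (1973)). We apply this to $Z_k$, $Z_k^2$ and $Z_k\zeta_k^2$, multiplied by the $\cF_{k-1}$-measurable indicator of $\{|a_k|\le1,w_k=0\}$, which eventually equals one. The integrals of $(1-z^2)_+$, $(1-z^2)_+^2$ and $z^2(1-z^2)_+$ are $4/3$, $16/15$ and $4/15$. Setting $\Lambda_n=\frac43f(x)\sum_{k\le n}H_k$, and using $S_n\to\infty$, we obtain
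\[
S_n\sim\Lambda_n,\qquad\sum_{k=1}^nZ_k^2\sim\frac45\Lambda_n,\qquad T_n\sim\frac15\Lambda_n\qquad a.s.
\]
Now $\Lambda_n-\Lambda_{n-1}\sim\frac43f(x)\kappa^{-1/2}\Lambda_{n-1}^{-1/4}$, so that $\Lambda_n^{5/4}-\Lambda_{n-1}^{5/4}\to\frac53f(x)\kappa^{-1/2}$. Hence
\[
S_n\sim\left(\tfrac53f(x)\kappa^{-1/2}n\right)^{4/5}=\tfrac53f(x)nh_n .
\]
Finally, since the increments of $(T_n)$ are bounded,
\[
\sum_{k=1}^nZ_kU_k^2=\sum_{k=1}^n\frac{T_k-T_{k-1}}{\kappa\sqrt{M_{k-1}}}+O(1)\sim\frac{2\sqrt{T_n}}{\kappa\sqrt5}\sim\frac{2\sqrt{S_n}}{5\kappa}\qquad a.s.,
\]
which completes the proof.

\begin{thebibliography}{99}
\bibitem{Fr} Freedman, D. (1973), Another note on the Borel-Cantelli lemma and the strong law, with the Poisson approximation as a by-product, {\em Ann. Probab.}, {\bf 1}, 910-925.
\end{thebibliography}

\end{document}
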